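# On sets of missing values that are as hard to recover as the whole future

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers discrete time signals whose Z-transform decays at a single point of the unit circle according to a monotone profile. Values are missing on an arbitrary set $T$ of non-negative times. It is shown that they can be recovered under some profile too weak for prediction if and only if the set $\{\pm\sqrt t:\ t\in T\}$ carries no non-zero finite measure with a spectral gap. Hence, for monotone profiles, recovering the values at the squares or at the primes requires predictability, while some sets of density one do not require it. If one convolution kernel must serve all missing times, then the $p$-th powers are recoverable under some monotone profile without predictability exactly for integers $p\ge5$.

**Key words:** data recovery, spectrum degeneracy, prediction, spectral gaps, difference sets.

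## I. Introduction

Dokuchaev [1] showed that a sufficiently deep zero of the Z-transform at one point allows recovery of any finite set of scattered missing values. The required depth grows with the number of these values. At the other extreme, a single zero with a divergent logarithmic integral allows prediction of the entire future, by the Szegő–Kolmogorov theorem [2]; pathwise predictors are given in [3].

This suggests a question. *How scattered must the missing times be for recovery to need less degeneracy than prediction?*

We answer it for every set $T$ of non-negative times and for monotone profiles of degeneracy. The answer depends on one number, the gap characteristic $G(T)$ of the set $\{\pm\sqrt t:t\in T\}$. A theorem of Poltoratski [4] expresses this number in metric terms.

1. If $G(T)=0$, all missing values are recoverable under a profile with an arbitrarily small logarithmic integral. If $G(T)>0$, none of them is recoverable unless the whole future is predictable (Theorem 1). The squares and the primes are of the second kind.
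2. The logarithmic integral needed to make the recovery error arbitrarily small is $G(T)^2$, up to absolute constant factors (Theorem 2).
3. The fastest radial decay $e^{-\kappa/(1-r)}$ of an $H^2$ power series with exponents in $T$ is given by $\sup\kappa=G(T)^2/16$ (Theorem 3).
4. The scheme of [1] uses one kernel vanishing on $T-T$. For $p$-th powers, this requirement moves the threshold for recovery without predictability from $p\ge3$ to $p\ge5$ (Corollary 1).

The closest earlier results are uniqueness theorems for lacunary series with a deep zero, due to Mandelbrojt [5], Levin [6, Appendix II], and Hirschman and Jenkins [7]. Sharp radial rates for exponents $t_k\ge Ak^p$ are discussed and refined by Nazarov and Shirokov [8]. These theorems assume that the exponents are sparse, and they essentially contain the positive statements about powers in item 4. Sparseness does not decide our question, since a set of density one can be easier to recover than the squares. Olevskii and Ulanovskii [9] study the opposite problem of deleting observations in addition to a half-line. Miheisi and Seco [10] study uniqueness sets inside the disc for power series with restricted exponents. We have not found the criteria of Theorems 1–3 in the literature.

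The proofs use two classical devices: infinite products of sinc functions, as in Ingham [11], and the passage from wave expansions to heat and Schrödinger expansions, familiar in control theory [12].

The results have the following limitations.

1. Monotonicity of the profile is required. Proposition 3 shows that it cannot be omitted.
2. For a general set with $G(T)=0$, the profile comes from a compactness argument and is not explicit.
3. For a single kernel we give a necessary condition and a sufficient condition. They settle the case of powers, but not every set.

## II. Definitions and background

Let $\mathbb Z_+=\{0,1,2,\dots\}$ and $\operatorname{sinc}w=(\sin w)/w$. The sign $\circ$ denotes convolution of sequences. For $x\in\ell_2$ we write
$$X(\omega)=\sum_{t\in\mathbb Z}x(t)e^{it\omega}$$
for its Z-transform at $z=e^{-i\omega}$. We place the degeneracy at $\omega=0$. Multiplying signals and kernels by $(-1)^t$ moves it to the point $\omega=\pi$ used in [1].

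A *profile* is an even function $\varphi:[-\pi,\pi]\setminus\{0\}\to[0,\infty)$ that is non-increasing on $(0,\pi]$. Put
$$\|x\|_\varphi^2=\frac1{2\pi}\int_{-\pi}^{\pi}|X|^2e^{2\varphi}d\omega,\qquad J(\varphi)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi\,d\omega .$$
Let $\mathcal X_\varphi$ be the Hilbert space of signals with $\|x\|_\varphi<\infty$, and let $\mathcal U_\varphi$ be its unit ball. Note that $\|x\|_{\ell_2}\le\|x\|_\varphi$.

### The setting for the recovery problem

Let $T\subset\mathbb Z$ be a non-empty set of missing times. For $\tau\in T$, the estimate $(h\circ x)(\tau)$ uses only observed values if $h$ vanishes on $\tau-T$. Define
$$E_\varphi(T,\tau)=\inf_{h\in\ell_2,\ h|_{\tau-T}=0}\ \sup_{x\in\mathcal U_\varphi}|x(\tau)-(h\circ x)(\tau)| .$$
As in [1], put $S_T=T-T$.

**Definition 1.**

(i) The value at $\tau$ is *recoverable* under $\varphi$ if $E_\varphi(T,\tau)=0$. The set $T$ is recoverable if this holds for all $\tau\in T$.

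(ii) The set $T$ is *recoverable by a single kernel* under $\varphi$ if for each $\varepsilon>0$ there is $h\in\ell_2$ vanishing on $S_T$ with $\|x-h\circ x\|_{\ell_\infty}\le\varepsilon$ for all $x\in\mathcal U_\varphi$.

Part (ii) is the uniform recoverability of [1]. Since $\mathcal U_\varphi$ is shift invariant and $S_T=-S_T$, it means that $E_\varphi(S_T,0)=0$.

**Proposition 1.** $E_\varphi(T,\tau)=\max\{|x(\tau)|:\ x\in\mathcal U_\varphi,\ \operatorname{supp}x\subset T\}$.

Thus a positive error is caused by two signals $\pm x$ with identical observations, and no nonlinear method can reduce it.

By the Szegő–Kolmogorov theorem, the one-step prediction error is
$$E_\varphi(\mathbb Z_+,0)=e^{-J(\varphi)} .$$
If $J(\varphi)=\infty$, no non-zero $x\in\mathcal X_\varphi$ is supported in $\mathbb Z_+$, because a non-zero function in the Hardy space $H^2$ has an integrable logarithm of its modulus. Every $T\subset\mathbb Z_+$ is then recoverable, and we call the class $\mathcal X_\varphi$ *predictable*.

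### The gap characteristic

For $T\subset\mathbb Z_+$, let $\Lambda_T=\{\pm\sqrt t:t\in T\}$. Let $G(T)\in[0,\infty]$ be the supremum of the lengths of intervals on which
$$\widehat\mu(\xi)=\int e^{-i\xi s}d\mu(s)$$
can vanish, where $\mu\neq0$ is a finite complex measure on $\Lambda_T$. We put $G(T)=0$ if there are no such intervals.

**Theorem A** (Poltoratski [4]). $G(T)/2\pi$ is the supremum of the numbers $\alpha\ge0$ with the following property. There are a partition of $\mathbb R$ into intervals $I_n=(a_n,a_{n+1}]$, $n\in\mathbb Z$, with $a_0=0$ and $|I_n|\to\infty$ as $|n|\to\infty$, and finite sets $\Lambda_n\subset\Lambda_T\cap I_n$ with $\#\Lambda_n\ge\alpha|I_n|$, such that
$$\sum_n\frac{|I_n|^2}{1+\operatorname{dist}^2(0,I_n)}<\infty, \tag{1}$$
$$\sum_n\frac{(\#\Lambda_n)^2\log|I_n|-\sum_{\lambda,\lambda'\in\Lambda_n,\ \lambda\ne\lambda'}\log|\lambda-\lambda'|}{1+\operatorname{dist}^2(0,I_n)}<\infty . \tag{2}$$

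We also use Beurling's gap theorem (see [4, Section 1]): $G(T)=0$ if $\Lambda_T$ misses a family of disjoint intervals for which the series in (1) diverges. These two results serve only to evaluate $G(T)$. The proofs of Theorems 1–4 do not depend on them.

## III. The main results

### A. Recoverability without predictability

In this subsection $T$ is an arbitrary non-empty subset of $\mathbb Z_+$.

**Theorem 1.**

(i) Let $G(T)>0$. For every profile $\varphi$ with $J(\varphi)<\infty$ and every $\tau\in T$, there is $x\in\ell_1$ such that
$$\operatorname{supp}x\subset T,\qquad x(\tau)\ne0,\qquad |X|\le e^{-\varphi}.$$
Consequently, for any profile the following are equivalent: some missing value is recoverable; $T$ is recoverable; $\mathcal X_\varphi$ is predictable.

(ii) Let $G(T)=0$. For every $\varepsilon>0$, the set $T$ is recoverable under some profile with $J(\varphi)\le\varepsilon$.

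For a quantitative version, put
$$J_*(T,\tau)=\sup\Big\{L\ge0:\ \inf_{J(\varphi)\le L}E_\varphi(T,\tau)>0\Big\},$$
where the infimum is over profiles.

**Theorem 2.** For every $\tau\in T$,
$$\frac{G(T)^2}{32\pi e}\le J_*(T,\tau)\le\frac{G(T)^2}{32}.$$

In particular, $G(T)=\infty$ if and only if, along every sequence of profiles, $E_\varphi(T,\tau)\to0$ forces the prediction error to tend to zero.

The upper bound comes from the following exact formula.

**Theorem 3.** Consider the numbers $\kappa\ge0$ for which some non-zero $c\in\ell_2(T)$ satisfies
$$\sum_{t\in T}c_tr^t=O\big(e^{-\kappa/(1-r)}\big),\qquad r\to1- .$$
Their supremum is $G(T)^2/16$.

In many cases $G(T)$ can be found by counting.

**Proposition 2.** Let $N(s)=\#\{t\in T:t\le s^2\}$ and $l(s)=s/\log^3s$. Then
$$2\pi\liminf_{s\to\infty}\frac{N(s+l(s))-N(s)}{l(s)}\le G(T)\le2\pi\liminf_{s\to\infty}\frac{N(s)}s .$$
In particular, $G(T)=2\pi\alpha$ if $N(s)=\alpha s+O(s^\theta)$ with $\theta<1$.

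**Example 1.**

1. For the squares, $G(T)=2\pi$.
2. If $T=\{t_1<t_2<\dots\}$ and $\limsup t_k/k^2=\infty$, then $G(T)=0$.
3. For the primes, $G(T)=\infty$. Indeed, the prime number theorem with remainder $O(y/\log^5y)$ gives $N(s+l(s))-N(s)\sim s\,l(s)/\log s$.
4. Suppose that the times $t\ge1$ are lost independently with probabilities $\min(1,c/\sqrt t)$, where $c>0$. The Chernoff bound and the Borel–Cantelli lemma give $N(s)=2cs+O(s^{2/3})$ almost surely. Hence $G(T)=4\pi c>0$ almost surely.
5. Let $T=\mathbb Z_+\setminus\bigcup_{j\ge2}[4^j,4^j(1+j^{-1/2})^2]$. This set has density one. The set $\Lambda_T$ misses the intervals $[2^j,2^j(1+j^{-1/2})]$, so $G(T)=0$ by Beurling's theorem.

**Remark 1.** The number $E_\varphi(T,\tau)^2$ is the infimum of $\frac1{2\pi}\int|1-H|^2e^{-2\varphi}d\omega$ over transforms $H$ of admissible kernels. This is the mean square interpolation error for a stationary process with spectral density $e^{-2\varphi}$. For example, take a stationary Gaussian process whose spectral density is even, and is positive, bounded and non-decreasing on $(0,\pi]$. Its value at a given prime is determined by its values at all times other than the positive primes if and only if the process is deterministic.

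The definitions of $E_\varphi$ and $J(\varphi)$, and Proposition 1, apply to any even measurable $\varphi\ge0$. Without monotonicity, Theorem 1(i) fails for both the squares and the primes.

**Proposition 3.** Let $T$ have density zero and let $\varepsilon>0$. There is an even measurable $\varphi\ge0$, bounded outside each neighbourhood of $0$, such that $J(\varphi)\le\varepsilon$ and $E_\varphi(T,\tau)=0$ for all $\tau\in T$.

### B. The recovering kernels

We now require one kernel for all missing times. Let $T\subset\mathbb Z$ be non-empty. For integers $R\ge3$, put
$$M(R)=\sum_{s\in S_T,\ 0<s\le R}\log\frac{eR}s,\qquad m_R=\lceil2M(R)+\log R\rceil,\qquad \delta_R=\frac{e\,m_R}R,$$
$$g_R(t)=\operatorname{sinc}^{m_R}\!\Big(\frac{et}R\Big)\prod_{s\in S_T,\ 0<s\le R}\Big(1-\frac{t^2}{s^2}\Big),\qquad h_R(t)=-g_R(t)\,\mathbf 1_{t\notin S_T}.$$
Products of this kind are standard in the theory of lacunary series. The final deletion of the values on $S_T$ follows [1].

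**Lemma 1.** If $\delta_R<\pi$ and $\varphi(\omega)\ge m_R$ for $0<|\omega|\le\delta_R$, then
$$\|x-h_R\circ x\|_{\ell_\infty}\le4R^{-1/2}\|x\|_\varphi,\qquad \|h_R\|_{\ell_2}\le\sqrt{3R}\,e^{2M(R)} .$$

**Theorem 4.**

(i) If $G(S_T\cap\mathbb Z_+)>0$, then $T$ is not recoverable by a single kernel under any profile with $J(\varphi)<\infty$.

(ii) If $\liminf_{R\to\infty}M(R)/\sqrt R=0$, then for each $\varepsilon>0$ the set $T$ is recoverable by a single kernel under some profile with $J(\varphi)\le\varepsilon$. The kernels can be taken among the $h_R$.

**Corollary 1.** Let $T=\{k^p:k\in\mathbb Z_+\}$, where $p\ge1$ is an integer.

(i) $T$ is recoverable under some profile with $J(\varphi)<\infty$ if and only if $p\ge3$.

(ii) $T$ is recoverable by a single kernel under some such profile if and only if $p\ge5$. In that case one can take $\varphi(\omega)=C_p|\omega|^{-2/(p-2)}$ with $C_p$ large enough.

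## IV. Proofs

*Proof of Proposition 1.* The functionals $x\mapsto(h\circ x)(\tau)$ with admissible $h$ form a linear subspace of the dual of $\mathcal X_\varphi$. Their common kernel consists of the signals supported in $T$. In a Hilbert space, the distance from the functional $x\mapsto x(\tau)$ to this subspace equals the norm of its restriction to the common kernel. $\square$

The next three lemmas construct signals that vanish at all observed times. Until the proof of Lemma 1 we assume $T\subset\mathbb Z_+$.

**Lemma 2.** Let $0<a<G(T)/2$ and $\tau\in T$. There is $c\in\ell_1(T)$ with $c_\tau\ne0$ and
$$\sum_{t\in T}c_t\cos(\xi\sqrt t)=0,\qquad|\xi|\le a. \tag{3}$$

*Proof.* Take $a<a'<G(T)/2$. After a modulation, we have a measure $\nu\ne0$ on $\Lambda_T$ with $\widehat\nu=0$ on $[-a',a']$. Its even part has the same gap. If the even part is zero, we use instead the even measure $\sin(\epsilon s)\,d\nu(s)$, with a small $\epsilon\in(0,a'-a)$ for which it is non-zero. In both cases we obtain (3) for some $c\ne0$.

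Suppose that $c_\tau=0$. Put
$$c'_t=\frac{c_t}{t-\tau}\quad(t\ne\tau),\qquad c'_\tau=-\sum_{t\ne\tau}\frac{c_t}{t-\tau}.$$
Let $u$ and $v$ be the cosine sums with coefficients $c$ and $c'$. Then $v\in C^2$, $v''+\tau v=-u$ and $v(0)=v'(0)=0$. Hence $c'$ also satisfies (3).

Repeat this step as long as the coefficient at $\tau$ is zero. If the process never stopped, we would have $\sum_{t\neq\tau} c_t(t-\tau)^{-k}=0$ for all $k\ge1$. The meromorphic function $\sum_{t\ne\tau} c_t/(t-z)$ would then have zero Taylor series at $\tau$, which contradicts $c\ne0$. $\square$

**Lemma 3.** Let $\mu$ be a finite measure on $\mathbb R$ with $\widehat\mu=0$ on $[-a,a]$. Let $\beta,\gamma>0$ and $b_j\ge0$ satisfy $2\beta+2\gamma+\sum_jb_j\le a$. Put
$$\Phi(w)=\operatorname{sinc}(\beta w)\prod_j\operatorname{sinc}(b_jw),\qquad Q(R)=\prod_j\frac1{\max(1,b_jR)} .$$
If $R$ is a positive integer multiple of $\pi/\beta$, $\omega$ is real and $|\omega|R\le\gamma$, then
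$$\Big|\int e^{i\omega s^2}\Phi(s)\,d\mu(s)\Big|\le2\|\mu\|\,Q(R).$$

*Proof.* Put $\Psi(w)=e^{i\omega w^2}\Phi(w)$ and write $y=\operatorname{Im}w$. We use the bound
$$|\operatorname{sinc}w|\le \frac{e^{|y|}}{\max(1,|\operatorname{Re}w|)} .$$
It shows that the part of the integral over $|s|\ge R$ is at most $\|\mu\|Q(R)$.

In the strip $|\operatorname{Re}w|\le R$ we have $|e^{i\omega w^2}|\le e^{2\gamma|y|}$, so $|\Psi(w)|\le e^{(a-\beta)|y|}$. Since $\sin\beta R=0$,
$$|\sin\beta(\pm R+iy)|=\sinh\beta|y|\le\beta|y|e^{\beta|y|}.$$
On the edges of the strip we therefore have the stronger bound
$$|\Psi(\pm R+iy)|\le\frac{|y|}R\,Q(R)\,e^{(a-\beta)|y|}. \tag{4}$$

Let $K(w)=\int(w-s)^{-1}d\mu(s)$. For $y>0$,
$$K(w)=-i\int_a^\infty e^{iw\xi}\,\widehat\mu(\xi)\,d\xi,$$
and a symmetric formula holds for $y<0$. Thus
$$|K(w)|\le\|\mu\|\,e^{-a|y|}/|y|. \tag{5}$$

Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}w|\le R$, $|y|\le Y$. Cauchy's formula gives
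$$\frac1{2\pi i}\oint_\Gamma\frac{\Psi(w)}{w-s}\,dw=\Psi(s)\mathbf 1_{|s|<R}$$
for all real $s$. This includes $s=\pm R$, where $\Psi$ vanishes. By (4), the integrand is bounded uniformly in $s$ and $w$, so Fubini's theorem gives
$$\int_{|s|<R}\Psi\,d\mu=\frac1{2\pi i}\oint_\Gamma\Psi(w)K(w)\,dw .$$
By (5), the horizontal sides contribute $O(e^{-\beta Y})$. Letting $Y\to\infty$ and using (4) and (5), we obtain
$$\Big|\int_{|s|<R}\Psi\,d\mu\Big|\le\frac{\|\mu\|Q(R)}{\pi R}\int_{\mathbb R}e^{-\beta|y|}dy=\frac{2\|\mu\|Q(R)}{\pi\beta R}\le\|\mu\|Q(R).\qquad\square$$

For a profile $\varphi$ and $j\ge1$, let $d_j=\sup\{\omega\in(0,\pi]:\varphi(\omega)\ge j\}$, with $\sup\emptyset=0$. By monotonicity,
$$\sum_{j\ge1}d_j\le\pi J(\varphi),\qquad d_j\le\frac{\pi J(\varphi)}j,\qquad\varphi(\omega)\le\frac{\pi J(\varphi)}{|\omega|}. \tag{6}$$

**Lemma 4.** Fix $\tau\in T$, $0<a<G(T)/2$, $0<D<a^2/(8e)$, $L<\infty$ and $m\in\mathbb Z_+$. There is $\rho>0$ with the following property. For every profile with $J(\varphi)\le L$ and $\sum_{j>m}d_j\le D$, some $x\in\ell_1$ supported in $T$ satisfies $|X|\le e^{-\varphi}$ and $|x(\tau)|\ge\rho$.

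*Proof.* Take $c$ from Lemma 2. Let $\mu$ be the measure obtained by placing mass $c_t/2$ at $\sqrt t$ and mass $c_t/2$ at $-\sqrt t$ for each $t\in T$. Put $\gamma=a/4$. Since $eD/\gamma<a/2$, we can fix $q\in(0,1)$ and $\beta>0$ such that
$$2\beta+\frac{eD}{q\gamma}\le\frac a2,\qquad\beta\sqrt\tau\le1 .$$
Increasing $m$ only enlarges the family of profiles, so we may assume that $e\pi L\sqrt\tau\le q\gamma m$. None of these choices depends on $\varphi$.

Put $b_j=ed_j/(q\gamma)$ for $j>m$. The assumptions of Lemma 3 hold. Define $x(t)=c_t\Phi(\sqrt t)$ for $t\in T$, and $x(t)=0$ otherwise. Since $\Phi$ is even and $|\Phi|\le1$ on $\mathbb R$,
$$X(\omega)=\int e^{i\omega s^2}\Phi(s)\,d\mu(s),\qquad|X|\le\|\mu\| .$$
By (6), $b_j\sqrt\tau\le1$. Since $\operatorname{sinc}u\ge e^{-u}$ on $[0,1]$, we get
$$|x(\tau)|\ge|c_\tau|e^{-a\sqrt\tau}.$$

Let $\omega_0=(1-q)\gamma\beta/\pi$ and $0<|\omega|\le\min(\omega_0,\pi)$. The interval $[q\gamma/|\omega|,\gamma/|\omega|]$ has length at least $\pi/\beta$, so it contains a positive multiple $R$ of $\pi/\beta$. For each $j$ with $m<j\le\varphi(\omega)$ we have $d_j\ge|\omega|$, and hence $b_jR\ge e$. Lemma 3 gives
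$$|X(\omega)|\le2\|\mu\|e^{m+1-\varphi(\omega)} .$$
For $|\omega|>\omega_0$, (6) gives $|X(\omega)|e^{\varphi(\omega)}\le\|\mu\|e^{\pi L/\omega_0}$. Thus $|X|\le Ce^{-\varphi}$ with $C$ independent of $\varphi$, and $x/C$ is the required signal. $\square$

*Proof of Theorem 3.* Put $r=e^{-y}$ and $F(y)=\sum c_te^{-ty}$. Since $1/(1-r)=1/y+O(1)$, the decay condition reads $F(y)=O(e^{-\kappa/y})$ as $y\to0+$. We use the identity
$$e^{-ys^2}=\frac1{\sqrt{\pi y}}\int_0^\infty e^{-\xi^2/4y}\cos(\xi s)\,d\xi,\qquad s\in\mathbb C. \tag{7}$$
For $c$ from Lemma 2, it gives $|F(y)|\le\|c\|_{\ell_1}e^{-a^2/4y}$. Hence the supremum is at least $G(T)^2/16$.

Conversely, let $c\in\ell_2(T)$ be non-zero, and let $F(y)=O(e^{-\kappa/y})$ with $\kappa>0$. Since $\sum|c_t|/(t+1)<\infty$, the even function
$$u(\xi)=\sum_{t\in T}\frac{c_t}{t+1}\big(\cosh\xi-\cos(\xi\sqrt t)\big)$$
is continuous and is $O(e^{|\xi|})$. By (7),
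$$\frac1{\sqrt{\pi y}}\int_0^\infty e^{-\xi^2/4y}u(\xi)\,d\xi=\sum_{t\in T}c_t\frac{e^y-e^{-ty}}{t+1}=\int_0^ye^{y-v}F(v)\,dv=O(e^{-\kappa/y}).$$
Put $A=4\kappa$ and $k(v)=u(\sqrt v)/\sqrt v$. With $z=1/(4y)$, we obtain
$$\int_0^\infty e^{-zv}k(v)\,dv=O(e^{-Az}),\qquad z\to+\infty. \tag{8}$$

The entire function $B(z)=\int_0^Ae^{z(A-v)}k(v)\,dv$ has exponential type and is bounded for $\operatorname{Re}z\le0$. It is also bounded on the positive half-axis, by (8) and because $\int_A^\infty e^{z(A-v)}k(v)\,dv$ is bounded for $z\ge1$. The Phragmén–Lindelöf principle in the two right quadrants shows that $B$ is bounded, hence constant. Since $B(z)\to0$ as $z\to-\infty$, we have $B\equiv0$. Therefore $u=0$ on $[-2\sqrt\kappa,2\sqrt\kappa]$.

Let $\psi\ge0$ be a non-zero even smooth function supported in $[-\epsilon,\epsilon]$. Convolving $u$ with $\psi-\psi''$ removes the term with $\cosh\xi$ and gives
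$$\sum_{t\in T}c_t\widehat\psi(\sqrt t)\cos(\xi\sqrt t)=0,\qquad|\xi|\le2\sqrt\kappa-\epsilon .$$
These coefficients are summable, and for small $\epsilon$ they are not all zero. Letting $\epsilon\to0$, we get $G(T)\ge4\sqrt\kappa$. $\square$

**Lemma 5.** Let $G(T)^2/32<L<\infty$ and $\varphi_{L,\delta}=(\pi L/\delta)\mathbf 1_{|\omega|\le\delta}$ for $0<\delta<\pi$, so that $J(\varphi_{L,\delta})=L$. Then $E_{\varphi_{L,\delta}}(T,\tau)\to0$ as $\delta\to0$, for every $\tau\in T$.

*Proof.* Suppose not. By Proposition 1, there are $\delta_n\to0$ and signals $x_n$ supported in $T$ with $\inf_n|x_n(\tau)|>0$ and $\|x_n\|_{\varphi_n}\le1$, where $\varphi_n=\varphi_{L,\delta_n}$. A subsequence converges weakly in $\ell_2(T)$ to some $c\ne0$.

Let $O_n$ be the bounded outer function in the unit disc with boundary modulus $e^{\varphi_n}$. The function $O_n(z)\sum x_n(t)z^t$ has $H^2$ norm at most one. For $0<r<1$ this gives
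$$\Big|\sum_tx_n(t)r^t\Big|\le\frac1{\sqrt{1-r^2}}\exp\Big(-\frac1{2\pi}\int_{-\pi}^\pi\frac{1-r^2}{|e^{i\omega}-r|^2}\varphi_n(\omega)\,d\omega\Big).$$
Passing to the limit with $r$ fixed, we obtain
$$\Big|\sum_tc_tr^t\Big|\le\frac1{\sqrt{1-r^2}}\exp\Big(-L\frac{1+r}{1-r}\Big).$$
So every $\kappa<2L$ is admissible in Theorem 3. Hence $2L\le G(T)^2/16$, a contradiction. $\square$

*Proof of Theorem 1.* (i) Fix $a$ and $D$ as in Lemma 4. If $J(\varphi)<\infty$, then $\sum_{j>m}d_j\le D$ for some $m$, by (6). Lemma 4 provides $x$, and Proposition 1 gives $E_\varphi(T,\tau)>0$. If $J(\varphi)=\infty$, then $T$ is recoverable, as noted in Section II.

(ii) By Lemma 5 with $L_j=\varepsilon2^{-j}$, choose $\delta_j\le1/j$ so that $\varphi_j=\varphi_{L_j,\delta_j}$ satisfies $E_{\varphi_j}(T,\tau)\le1/j$ for all $\tau\in T\cap[0,j]$. Then $\varphi=\sum_{j\ge1}\varphi_j$ is a profile with $J(\varphi)=\varepsilon$. Since $\mathcal U_\varphi\subset\mathcal U_{\varphi_j}$ for every $j$, all the errors $E_\varphi(T,\tau)$ vanish. $\square$

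*Proof of Theorem 2.* The upper bound follows from Lemma 5. If $0<L<G(T)^2/(32\pi e)$, choose $a<G(T)/2$ with $\pi L<a^2/(8e)$. By (6), Lemma 4 with $m=0$ and $D=\pi L$ applies to every profile with $J(\varphi)\le L$. Hence $E_\varphi(T,\tau)\ge\rho$ for all of them. $\square$

*Proof of Proposition 2.* For a partition as in Theorem A, we have $N(a_n)\ge\alpha a_n$ for $n>0$. Condition (1) gives $a_{n+1}/a_n\to1$. This proves the upper bound.

For the lower bound, take $0<\alpha<\alpha'$ below the first lower limit in the statement. Choose $s_0$ so large that, for $s\ge s_0$, we have $l(s)\le s$ and the open interval $(s,s+l(s))$ contains at least $\alpha'l(s)$ points of $\Lambda_T$. Put $s_{k+1}=s_k+l(s_k)$. For large $k_0$, the interval $(0,s_{k_0})$ contains at least $\alpha'(s_{k_0}-s_0)\ge\alpha s_{k_0}$ points.

Use the partition with endpoints $0$ and $\pm s_k$, $k\ge k_0$, and keep $\lceil\alpha|I|\rceil$ points in each interval $I$. Distinct points of $\Lambda_T$ between $s_k$ and $s_{k+1}$ are at least $1/(4s_k)$ apart, since their squares are distinct integers. So the corresponding numerators in (1) and (2) are $O(l(s_k)^2\log s_k)$, and the same holds on the negative side. Finally,
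$$\sum_k\frac{l(s_k)^2\log s_k}{s_k^2}=\sum_k\frac{s_{k+1}-s_k}{s_k\log^2s_k}\le C\int_{s_0}^\infty\frac{ds}{s\log^2s}<\infty .$$
Theorem A gives $G(T)\ge2\pi\alpha$. $\square$

*Proof of Proposition 3.* Given $\tau\in T$ and $\epsilon\in(0,1)$, we construct a bounded even $\varphi\ge0$ supported in $[-\epsilon,\epsilon]$ with $J(\varphi)\le\epsilon$ and $E_\varphi(T,\tau)\le3\epsilon$. It then suffices to add such functions for a sequence $(\tau_j,\epsilon_j)$ in which $\sum\epsilon_j\le\varepsilon$ and each $\tau\in T$ occurs infinitely often.

Write $u_g(t)=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)e^{it\omega}d\omega$. A non-zero $H^2$ function cannot vanish on an arc. Hence the sequences $u_g|_T$ with $g\in C_c^\infty(-\epsilon,\epsilon)$ are dense in $\ell_2(T)$. Fix such a $g$ with $\|u_g-\mathbf 1_{\{\tau\}}\|_{\ell_2(T)}<\epsilon$.

For small $\delta>0$, let $\chi(\omega)=\sum\chi_ke^{ik\omega}$ be smooth and supported in $[-\delta,\delta]+2\pi\mathbb Z$, with $\chi_0=1$ and $|\chi|\le2\pi/\delta$. For $g_n(\omega)=g(\omega)\chi(n\omega)$ we have
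$$\|u_{g_n}-u_g\|_{\ell_2(T)}\le\sum_{k\ne0}|\chi_k|\Big(\sum_{v\in\mathbb Z}|u_g(v)|^2\,\mathbf 1_{v-kn\in T}\Big)^{1/2}.$$
For fixed $v$ and $k\neq0$, the set of $n\ge1$ with $v-kn\in T$ has density zero. By the Cauchy–Schwarz inequality and dominated convergence, the Cesàro means in $n$ of the right side tend to zero. Fix $n$ for which it is less than $\epsilon$.

Let $\varphi=\log\big(1+2\pi\|g\|_\infty/(\delta\epsilon)\big)$ on the set $\{|\omega|\le\epsilon:\operatorname{dist}(n\omega,2\pi\mathbb Z)\le\delta\}$, and let $\varphi=0$ elsewhere. This set has measure at most $2\delta$, so $J(\varphi)\le\epsilon$ if $\delta$ was chosen small enough. Also $|g_n|e^{-\varphi}\le\epsilon$. For $x\in\mathcal U_\varphi$ supported in $T$, we conclude that
$$|x(\tau)|\le2\epsilon+\Big|\frac1{2\pi}\int_{-\pi}^\pi Xg_n\,d\omega\Big|\le3\epsilon.\qquad\square$$

*Proof of Lemma 1.* Let $n=\#(S_T\cap(0,R])$, $M=M(R)$ and $m=m_R$. Then $n\le M$, so $m-2n\ge1$. For real $t$ we have $|1-t^2/s^2|\le\max(1,t^2/s^2)$. It follows that
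$$|g_R(t)|\le e^{2M}\quad(|t|\le R),\qquad |g_R(t)|\le e^{2M-m}\Big(\frac R{|t|}\Big)^{m-2n}\le\frac1{|t|}\quad(|t|>R).$$
Hence $\|h_R\|_{\ell_2}\le\|g_R\|_{\ell_2}\le\sqrt{3R}\,e^{2M}$.

The function $g_R$ belongs to $L_2(\mathbb R)$ and is entire of exponential type $\delta_R<\pi$. By the Paley–Wiener theorem, the transform of the sequence $g_R$ is supported in $[-\delta_R,\delta_R]$. Therefore
$$\|g_R\circ x\|_{\ell_\infty}\le e^{-m}\|g_R\|_{\ell_2}\|x\|_\varphi\le\sqrt{3/R}\,\|x\|_\varphi .$$
We have $g_R(0)=1$, and $g_R$ vanishes at the other points of $S_T\cap[-R,R]$. Thus $x-h_R\circ x=g_R\circ x-v\circ x$, where $v=g_R\mathbf 1_{S_T\setminus[-R,R]}$. Since $\|v\|_{\ell_2}\le\sqrt{2/R}$ and $\sqrt3+\sqrt2<4$, the lemma follows. $\square$

*Proof of Theorem 4.* (i) By Proposition 1 and Theorem 1(i),
$$E_\varphi(S_T,0)\ge E_\varphi(S_T\cap\mathbb Z_+,0)>0 .$$

(ii) Choose $R_j\to\infty$ with $\delta_{R_j}<\pi$ and $(e/\pi)\sum_jm_{R_j}^2/R_j\le\varepsilon$. Then $\delta_{R_j}\to0$, and
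$$\varphi=\sum_jm_{R_j}\mathbf 1_{|\omega|\le\delta_{R_j}}$$
is a profile with $J(\varphi)\le\varepsilon$. Lemma 1 applies to each $h_{R_j}$. $\square$

*Proof of Corollary 1.* By Proposition 2, $G(T)>0$ exactly for $p\le2$. Theorem 1 gives (i).

To prove (ii), we first show that $G(S_T\cap\mathbb Z_+)>0$ for $p\le4$.

- For $p=1,2$, the set $S_T$ contains the squares.
- For $p=3$, it contains the numbers $3k^2+3k+1$, whose counting function is $N(s)=s/\sqrt3+O(1)$.
- For $p=4$, it is the set of values of the form $u^4-v^4$ on $\mathbb Z^2$. Stewart and Xiao [13, Theorem 1.1] proved that an integer binary form of degree $d\ge3$ with non-zero discriminant represents $CZ^{2/d}+O(Z^{\theta})$ integers in $[-Z,Z]$, for some $C>0$ and $\theta<2/d$. By symmetry, the counting function of $S_T\cap\mathbb Z_+$ is $N(s)=Cs/2+O(s^{2\theta})$, with $2\theta<1$.

In each case Proposition 2 and Theorem 4(i) apply.

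Now let $p\ge5$. For $1\le j\le k$ we have $k^p-(k-j)^p\ge jk^{p-1}$, so
$$\#(S_T\cap(0,R])\le\sum_{k\ge1}\min(k,Rk^{1-p})=O(R^{2/p}).$$
By partial summation, $m_R=O(R^{2/p})$, and so $\delta_R=O(R^{-(p-2)/p})$. If $C_p$ is large enough, the profile $C_p|\omega|^{-2/(p-2)}$ satisfies the assumptions of Lemma 1 for all large $R$. It is integrable because $p>4$. $\square$

## V. On robustness with respect to noise contamination

Suppose that we observe $x+\eta$ outside $T$, where $x\in\mathcal U_\varphi$ and $\|\eta\|_{\ell_2}\le\sigma$ with $\sigma>0$. Among the kernels in $\ell_2$ vanishing on $\tau-T$, let $h$ minimize
$$\frac1{2\pi}\int_{-\pi}^\pi|1-H|^2\big(e^{-2\varphi}+\sigma^2\big)d\omega ,$$
and let $V(\sigma)$ be the minimum. The weight is bounded above and below, so $h$ exists and is given by an orthogonal projection. Since $h(0)=0$, we have $\|h\|_{\ell_2}^2\le\frac1{2\pi}\int|1-H|^2d\omega$. The Cauchy–Schwarz inequality then gives
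$$|x(\tau)-(h\circ(x+\eta))(\tau)|\le\sqrt{2V(\sigma)} .$$
By Remark 1, $V(\sigma)\to E_\varphi(T,\tau)^2$ as $\sigma\to0$. Hence, for the profiles of Theorem 1(ii), the error at each missing time tends to zero with the noise level.

For the single kernels, under the assumptions of Lemma 1, the bound is explicit and uniform in time:
$$\|x-h_R\circ(x+\eta)\|_{\ell_\infty}\le4R^{-1/2}+\sigma\sqrt{3R}\,e^{2M(R)} .$$
The second term grows with $R$, so $R$ has to be chosen according to $\sigma$.

## VI. A numerical example

We evaluate the constants when $T$ is the set of squares, for which $G(T)=2\pi$. Theorem 3 gives the radial rate $\pi^2/4$. This agrees with the classical decay of the theta series $\sum_{k\in\mathbb Z}(-1)^kr^{k^2}$. Theorem 2 gives
$$0.144<\frac{\pi}{8e}\le J_*(T,\tau)\le\frac{\pi^2}8<1.234 .$$
In terms of the one-step prediction error $e^{-J(\varphi)}$, this has the following meaning for monotone profiles.

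- Over all classes with prediction error at least $0.87$, the recovery error at a given square is bounded away from zero.
- Among the classes with prediction error $0.29$, it can be made arbitrarily small.
- By Theorem 1, it equals zero only when the prediction error does.

For the primes, the first statement holds with any positive number in place of $0.87$. For the cubes, and for the set of density one in Example 1, exact recovery is compatible with a prediction error arbitrarily close to $1$.
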